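\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,amssymb,bm}
\renewcommand{\j}{\mathbf{j}}
\newcommand{\T}{\mathrm{T}}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{\huge Tanh Relaxation for Line Spectrum Estimation: A Short Proof of the Recovery Theorem through an Annihilating Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the recovery theorem for the DMRA method of Han, Zeng, Li and Li, which compares $\tanh$-sum minimization over continuous frequencies with $\ell_0$ minimization. The original proof relies on lower bounds for the smallest singular value of Vandermonde matrices with clustered nodes. Ours has two elementary steps. The inequality $\tanh x\ge x/(1+x)$ shows that a minimizer has energy less than $S\epsilon$ outside its $S$ largest gains, where $S$ is the number of sources. An explicit product of sines then isolates each true frequency. We obtain the original threshold for every number of samples $M\ge 2S$, with an explicit constant that depends only on $S$.
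\end{abstract}

\section{Introduction}

Line spectrum estimation asks for the frequencies and gains of $S$ complex sinusoids, given $M$ samples of their sum. Without noise, the sparsest representation of the samples is the true one as soon as $M\ge2S$. The $\ell_0$ norm is hard to minimize, so algorithms replace it by a smooth penalty, and one wants to know how far this moves the minimizer.

For a fixed finite dictionary, this question was studied in the work on the smoothed $\ell_0$ method \cite{Mohimani2009,Babaie2011}. The argument there splits a solution into large and small entries. The penalty controls the small entries, and the inverse of a submatrix of the dictionary controls the error in the large ones. For continuous frequencies, Fang et al.\ \cite{Fang2014} used a log-sum penalty and analyzed the limiting $\ell_0$ problem.

Han, Zeng, Li and Li \cite{Han2024} based their DMRA algorithm on the penalty $\tanh(|h|^2/\epsilon)$. Their main result \cite[Theorem~2]{Han2024} gives a condition on $\epsilon$ under which the relaxed minimizer is the true signal. Their proof, the only one we know, also separates large and small gains. Its difficult step is a bound on the smallest singular value of a Vandermonde matrix with closely spaced nodes, which is imported from Li and Liao \cite{Li2021} and Batenkov et al.\ \cite{Batenkov2020}.

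We keep the splitting into large and small gains and prove the theorem from first principles. The contributions are the following.
\begin{enumerate}
\item \textbf{Tail Energy Bound}: A single inequality bounds the total energy of the small gains, however many there are. It replaces the comparison of upper and lower bounds on the objective in \cite{Han2024}.
\item \textbf{Annihilating Filter}: We estimate one gain at a time by testing the data against an explicit polynomial, so no singular values are needed. Annihilating polynomials go back to Prony. The idea of dilating each factor by its own integer is due to Li and Liao \cite{Li2021}; see also \cite{Li2023}. Our simplification is to use one rounding rule for near and far nodes alike, and to need only the trivial bound $|\sin|\le1$ on the size of the polynomial.
\item \textbf{Explicit Constant}: The threshold of \cite{Han2024} follows with the same dependence on all parameters and an explicit constant. The restriction $M\tau<1$ on the separation $\tau$, which the original proof uses, is derived rather than assumed.
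\end{enumerate}

\textbf{Outline}: Section~\ref{sec:problem} sets up the two optimization problems. Section~\ref{sec:theory} states the results and explains their scope, and Section~\ref{sec:conclusion} concludes. The Appendix contains the proofs.

\textbf{Notation}: We write $\j^2=-1$, $\mathbb{T}=\mathbb{R}/\mathbb{Z}$ and $|\omega|_{\mathbb{T}}=\min_{n\in\mathbb{Z}}|\omega-n|$. Distances between frequencies are measured by $|\cdot|_{\mathbb{T}}$. The atom of frequency $\omega$ is $\bm{a}(\omega)=[e^{-\j2\pi m\omega}]_{m=0}^{M-1}$, and $A(\bm{\omega})$ is the matrix with columns $\bm{a}(\omega_n)$. A frequency vector is also regarded as a set, and $\#\Omega$ is the cardinality of $\Omega$.

\section{Problem Description}\label{sec:problem}

Fix integers $S\ge1$, $M\ge2S$ and $N\ge S$. The noiseless observation is
\[
\bm{y}=\sum_{i=1}^S h_i^r\,\bm{a}(\omega_i^r),
\]
with distinct frequencies $\omega_i^r\in\mathbb{T}$ and nonzero gains $h_i^r\in\mathbb{C}$. A pair $(\bm{\omega},\bm{h})\in\mathbb{T}^N\times\mathbb{C}^N$ is \emph{feasible} if $A(\bm{\omega})\bm{h}=\bm{y}$. We discard atoms with zero gain and identify pairs that differ only in the order of their atoms. In particular, the true pair $(\bm{\omega}^r,\bm{h}^r)$ is feasible.

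For $\epsilon>0$, we compare two problems over the feasible pairs:
\begin{align*}
(\mathcal{P}_0)\quad&\min\ \|\bm{h}\|_0,\\
(\mathcal{P}_\epsilon)\quad&\min\ \mathcal{L}^\epsilon(\bm{h})=\sum_{n}\tanh\big(|h_n|^2/\epsilon\big).
\end{align*}

\section{Theoretical Analysis}\label{sec:theory}

\subsection{The Recovery Theorem}

We first identify the solution of $(\mathcal{P}_0)$. This is \cite[Theorem~1]{Han2024}.

\begin{theorem}\label{thm:1}
The true pair is the only feasible pair with $\|\bm{h}\|_0\le S$. Hence it is the unique solution of $(\mathcal{P}_0)$.
\end{theorem}

Appendix~A recalls the standard argument, which can also be found in \cite[Section~VI]{Fang2014}.

Now let $(\bm{\omega}^\epsilon,\bm{h}^\epsilon)$ be a global minimizer of $(\mathcal{P}_\epsilon)$ with $P$ nonzero gains, ordered so that $|h_1^\epsilon|\ge\dots\ge|h_P^\epsilon|>0$. Theorem~\ref{thm:1} gives $P\ge S$. We call the first $S$ atoms \emph{leading} and the others the \emph{tail}. As in \cite[Appendix~B]{Han2024}, the error of the leading atoms at the true frequencies is measured by
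\begin{equation}\label{eq:gamma}
\gamma_i=\Big(\sum_{p\le S:\ \omega_p^\epsilon=\omega_i^r}h_p^\epsilon\Big)-h_i^r,
\qquad \gamma_{\max}=\max_{1\le i\le S}|\gamma_i|.
\end{equation}
We also state the separation assumption in the form in which that appendix spells it out and uses it. Section~\ref{sec:scope} compares this with the wording in the main text of \cite{Han2024}.

\begin{assumption}\label{ass:1}
The frequencies $\omega_1^\epsilon,\dots,\omega_P^\epsilon$ are distinct, and any two distinct points of $\Omega=\bm{\omega}^r\cup\bm{\omega}^\epsilon$ are at distance greater than $\tau>0$.
\end{assumption}

The proof rests on two lemmas, both proved in Appendix~B. The first controls the tail.

\begin{lemma}\label{lem:tail}
Let $P\ge S$ and $x_1\ge\dots\ge x_P\ge0$. If $\sum_{p}\tanh x_p<S$, then $\sum_{p>S}x_p<S$.
\end{lemma}

The second provides a filter that passes one frequency and removes up to $2S-1$ others.

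\begin{lemma}\label{lem:filter}
Let $0<\tau\le1/M$ and $\beta=M\tau/(2S)$. Let $\Theta\subset\mathbb{T}$ consist of at most $2S-1$ points, each at distance at least $\tau$ from $\omega_0\in\mathbb{T}$. Then there is $\bm{c}\in\mathbb{C}^M$ such that $q(\omega)=\bm{c}^\T\bm{a}(\omega)$ satisfies
\[
q=0\text{ on }\Theta,\qquad |q|\le1\text{ on }\mathbb{T},\qquad |q(\omega_0)|\ge\beta^{2S-1}.
\]
\end{lemma}

We can now state \cite[Theorem~2]{Han2024} with an explicit constant.

\begin{theorem}\label{thm:2}
Let Assumption~\ref{ass:1} hold, and set
\[
C=(2S)^{1-2S}\sqrt{\ln(1+S)/S}.
\]
If $P=S$, or if $P>S$ and
\begin{equation}\label{eq:threshold}
\epsilon\le\frac{C^2M^{4S-2}\tau^{4S-2}\gamma_{\max}^2}{(P-S)\ln(1+S)},
\end{equation}
then $(\bm{\omega}^\epsilon,\bm{h}^\epsilon)$ is the solution $(\bm{\omega}^r,\bm{h}^r)$ of $(\mathcal{P}_0)$, and in particular $\mathcal{L}^\epsilon(\bm{h}^\epsilon)=\mathcal{L}^\epsilon(\bm{h}^r)$. More precisely, for any $\epsilon>0$, either the minimizer is the true pair, or $P>S$ and
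\begin{equation}\label{eq:error}
0<\gamma_{\max}^2<S(P-S)\Big(\frac{2S}{M\tau}\Big)^{4S-2}\epsilon.
\end{equation}
\end{theorem}

Appendix~C contains the proof.

\subsection{Scope of the Theorem}\label{sec:scope}

The following comments are not needed for the proof.

\textbf{The separation assumption.} The main text of \cite{Han2024} requires separation within $\bm{\omega}^r$ and within $\bm{\omega}^\epsilon$. It requires separation between the two sets only when no minimizer contains a true frequency. The proof there, however, takes the assumption to mean that every estimated frequency outside $\bm{\omega}^r$ is more than $\tau$ away from $\bm{\omega}^r$. This is our Assumption~\ref{ass:1}. With the main-text wording alone, one can apply Theorem~\ref{thm:2} with any $0<\tau'\le\tau$ smaller than the minimum separation of $\Omega$. This gives \eqref{eq:threshold} with the constant $C(\tau'/\tau)^{2S-1}$, which depends on the minimizer. Neither proof gives a uniform constant under that weaker wording.

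\textbf{The meaning of the threshold.} Here, as in \cite{Han2024}, the right side of \eqref{eq:threshold} depends on the minimizer. The theorem therefore does not assert exact recovery for all small $\epsilon$. In fact, if $N>S$, we can split $h_1^r$ into $(1-t)h_1^r$ and $th_1^r$ at the same frequency. With $x=|h_1^r|^2/\epsilon$, the objective has derivative $-2x/\cosh^2x<0$ at $t=0$. So the true pair is not a minimizer over all of $\mathbb{T}^N$, and Assumption~\ref{ass:1} and \eqref{eq:threshold} cannot then hold together. The substance of the theorem is the error bound \eqref{eq:error}.

Our proof uses minimality only through $\mathcal{L}^\epsilon(\bm{h}^\epsilon)\le\mathcal{L}^\epsilon(\bm{h}^r)$. It therefore also covers minimization over a fixed grid that contains $\bm{\omega}^r$ and has spacing greater than $\tau$, where Assumption~\ref{ass:1} is automatic.

\textbf{The factor $P-S$.} In \cite{Han2024} this factor is obtained by bounding $\|\sum_{p>S}h_p^\epsilon\bm{a}(\omega_p^\epsilon)\|_2^2$ by the sum of the squared norms of the terms, which can fail for non-orthogonal atoms. Repairing that step by the triangle inequality gives $(P-S)^2$. Lemma~\ref{lem:tail} yields the first power, as stated there.

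\section{Conclusion}\label{sec:conclusion}

The recovery theorem for the $\tanh$ relaxation follows from a bound on the tail energy and one explicit filter for each source. The exponent $4S-2$ is twice the maximal number of frequencies that the filter has to remove. The argument applies unchanged to any penalty $g(|h|^2/\epsilon)$ with $g(0)=0$ and $x/(1+x)\le g(x)<1$, for example $g(x)=1-e^{-x}$.

\section*{Appendix}

By the Vandermonde determinant, any $M$ or fewer atoms with distinct frequencies are linearly independent. This is the only fact from linear algebra that we use.

\subsection{Proof of Theorem~\ref{thm:1}}

A feasible pair with at most $S$ atoms and the true pair together involve at most $2S\le M$ frequencies. By linear independence, the gains that the feasible pair places at $\omega_i^r$ sum to $h_i^r\ne0$, for each $i$. As it has at most $S$ atoms, it has exactly one at each $\omega_i^r$, with gain $h_i^r$, and no others. \hfill$\square$

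\subsection{Proofs of Lemmas~\ref{lem:tail} and~\ref{lem:filter}}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
For $x\ge0$, the inequality $e^{2x}\ge1+2x$ gives $\tanh x=1-2/(e^{2x}+1)\ge x/(1+x)$. Since $x_p\ge x_S$ for $p\le S$ and $x_p\le x_S$ for $p>S$,
\[
S>\sum_{p=1}^P\frac{x_p}{1+x_p}\ge\frac{Sx_S+\sum_{p>S}x_p}{1+x_S}.
\]
Multiply by $1+x_S$ and cancel $Sx_S$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
For $\theta\in\Theta$, put $d_\theta=|\omega_0-\theta|_{\mathbb{T}}\in[\tau,1/2]$ and $k_\theta=\lceil\beta/(2d_\theta)\rceil$. Define
\[
q(\omega)=\prod_{\theta\in\Theta}\frac{1-e^{-\j2\pi k_\theta(\omega-\theta)}}{2}.
\]
Then $|q(\omega)|=\prod_{\theta}|\sin(\pi k_\theta(\omega-\theta))|$, so $q$ vanishes on $\Theta$ and $|q|\le1$.

We have $\lceil x\rceil\le2x$ for $x\ge1/2$, and $M/(4S)\ge1/2$. Hence $k_\theta\le\lceil M/(4S)\rceil\le M/(2S)$. The degree of $q$ as a polynomial in $e^{-\j2\pi\omega}$ is thus at most $(2S-1)M/(2S)<M$, so $q(\omega)=\bm{c}^\T\bm{a}(\omega)$ for some $\bm{c}\in\mathbb{C}^M$.

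Finally, $d_\theta\le1/2$ and $\beta\le1/2$ give
\[
\beta/2\le k_\theta d_\theta\le\beta/2+d_\theta\le1-\beta/2.
\]
Each factor of $|q(\omega_0)|$ therefore satisfies $\sin(\pi k_\theta d_\theta)\ge\sin(\pi\beta/2)\ge\beta$, and there are at most $2S-1$ factors.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:2}}

If $\#\Omega\le M$, linear independence shows that the two representations of $\bm{y}$ coincide, so the minimizer is the true pair.

Suppose that $\#\Omega>M$. Then $P>M-S\ge S$. Moreover, $\Omega$ cuts $\mathbb{T}$ into more than $M$ arcs, each longer than $\tau$, so $M\tau<1$. It remains to prove \eqref{eq:error}, because with our choice of $C$ its upper bound is exactly the negation of \eqref{eq:threshold}.

Minimality gives
\begin{equation}\label{eq:min}
\mathcal{L}^\epsilon(\bm{h}^\epsilon)\le\mathcal{L}^\epsilon(\bm{h}^r)<S.
\end{equation}
If $\gamma_{\max}$ were zero, the leading atoms would form the true pair, and the nonempty tail would violate the first inequality in \eqref{eq:min}. Hence $\gamma_{\max}>0$.

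Choose $i$ with $|\gamma_i|=\gamma_{\max}$, and take $\bm{c}$ and $q$ from Lemma~\ref{lem:filter} with
\[
\omega_0=\omega_i^r,\qquad
\Theta=\{\omega_1^r,\dots,\omega_S^r,\omega_1^\epsilon,\dots,\omega_S^\epsilon\}\setminus\{\omega_i^r\}.
\]
Apply $\bm{c}^\T$ to the identity $\sum_ph_p^\epsilon\bm{a}(\omega_p^\epsilon)=\sum_sh_s^r\bm{a}(\omega_s^r)$. Since $q$ vanishes on $\Theta$, definition \eqref{eq:gamma} gives
\[
\gamma_i\,q(\omega_i^r)=-\sum_{p>S}h_p^\epsilon\,q(\omega_p^\epsilon).
\]
The bounds on $q$ and the Cauchy--Schwarz inequality now yield
\[
\Big(\frac{M\tau}{2S}\Big)^{4S-2}\gamma_{\max}^2
\le(P-S)\sum_{p>S}|h_p^\epsilon|^2<(P-S)S\epsilon.
\]
The last step is Lemma~\ref{lem:tail} with $x_p=|h_p^\epsilon|^2/\epsilon$, whose hypothesis holds by \eqref{eq:min}. This proves \eqref{eq:error}. \hfill$\square$

\end{document}
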